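# A Short Convergence Proof for Kiwiel's Method of Convex Minimization With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem for Kiwiel's 1985 bundle method, which minimizes a finite convex function $f$ on $R^N$ from function values and subgradients with controllable errors. With the stopping parameter set to zero (and a misprint in the initialization corrected), the method either stops or cycles at a minimizer, or generates a minimizing sequence, which converges to a minimizer if one exists. The proof rests on one quadratic identity. It needs no dual problem, no bound on subgradients, and no information about the limiting behavior of the error tolerances.

**1. Introduction.** This paper gives a simplified proof of the main theorem of Kiwiel [6] on minimizing a convex function $f\colon R^N\to R$ that cannot be evaluated exactly. As in [6], for a point $x$ and a tolerance $\varepsilon$ we can obtain a number $f_\varepsilon(x)$ and a vector $g_\varepsilon(x)$ such that

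$$|f_\varepsilon(x)-f(x)|\le\varepsilon,\qquad f(z)\ge f(x)+\langle g_\varepsilon(x),z-x\rangle-\varepsilon\quad\text{for all } z. \tag{1}$$

Such data arise, for example, when $f$ is a supremum of convex functions and the supremum is computed only approximately.

The method of [6] minimizes a polyhedral model of $f$ plus a quadratic penalty. It then either moves to the point found (a serious step) or only improves the model (a null step). The original convergence proof works with the dual subproblem, separates vanishing from eventually constant tolerances, and quotes the local boundedness of the $\varepsilon$-subdifferential. Its two main steps, a recursive estimate for null steps and the convergence of the whole sequence, are referred to [5].

Later analyses handle null steps in two ways. One estimates the gain in the subproblem's optimal value through the norm of the new subgradient; see Du and Ruszczyński [3] and Díaz and Grimmer [2]. The other, due to Correa and Lemaréchal [1], is the simplest earlier argument that we know and the closest to ours. It shows, for exact evaluations, that consecutive trial points approach each other. It then bounds the subgradients, deduces that the model error vanishes, and identifies the limit of the trial points as a proximal point. Runs with infinitely many serious steps receive a separate optimality proof. Related arguments appear in [4] and [8], and wider classes of inexact methods are treated in [7] and [9].

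Our proof shortens this route in three ways.

- A single application of convexity shows directly that the predicted decrease vanishes along an endless run of null steps. The subgradient bound, the model error and the proximal point all drop out.
- Optimality is deduced once, from one inequality. This covers termination, cycling, and runs with finitely or infinitely many serious steps. The same inequality gives convergence of the whole sequence.
- The evaluation errors are absorbed within each iteration, so the limiting arguments for infinite runs do not involve them.

The ingredients have earlier sources. Identity (7) below is the usual three-point identity, and its use to make consecutive trial points approach each other comes from [1]; compare [4, Lemma 4.7] and [8, Lemma 2]. Comparing the iterates with a point whose value lies below all of theirs goes back to [5]; see also [11, Section 7.4]. Prolonging a segment by a fixed length is the classical device for proving that convex functions are locally Lipschitz [10, Theorem 10.4]. What is new here is the reduction of the whole theorem to these few steps.

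Section 2 recalls the method and derives the relations that we need. The theorem is proved in Section 3, and Section 4 treats some variants. Section 5 contains concluding remarks.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The only results of convex analysis that we quote are the Karush–Kuhn–Tucker conditions for a convex quadratic program and the continuity of a finite convex function on $R^N$ [10, Corollary 10.1.1].

**2. The Method.** An evaluation at $y$ with tolerance $\varepsilon$ yields the linearization

$$\ell(z)=f_\varepsilon(y)-2\varepsilon+\langle g_\varepsilon(y),z-y\rangle, \tag{2}$$

and $\ell\le f$ by (1). At iteration $k$ the method holds some linearizations $\ell_j$, $j\in J^k$, and an affine function $a_{k-1}$, called the aggregate. They define the model

$$\hat f_k=\max\{a_{k-1},\ \ell_j : j\in J^k\}.$$

The following is Algorithm 2.1 of [6]. There each affine function is stored as its gradient and its value at $x^k$, and our $\delta_k$ is written $-v^k$.

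ALGORITHM 2.1.

*Step 0 (Initialization).* Take $x^1\in R^N$, $\varepsilon\ge0$, $\varepsilon_s\ge0$ and $0<m_L<m_R<1$. Let $\ell_1$ be the linearization (2) at $x^1$. Put $a_0=\ell_1$, $J^1=\{1\}$ and $k=1$.

*Step 1 (Direction finding).* Put $c_k=f_\varepsilon(x^k)+\varepsilon$, and let $(d^k,v^k)$ solve

$$\begin{aligned}&\text{minimize } \tfrac12|d|^2+v\\ &\text{subject to } \ell_j(x^k+d)\le c_k+v\ \ (j\in J^k),\quad a_{k-1}(x^k+d)\le c_k+v.\end{aligned} \tag{3}$$

With Lagrange multipliers $\lambda_j$ and $\lambda_p$ of these constraints, put

$$a_k=\sum_{j\in J^k}\lambda_j\ell_j+\lambda_pa_{k-1},\qquad y^{k+1}=x^k+d^k,\qquad \delta_k=-v^k.$$

*Step 2 (Accuracy updating).* If $5\varepsilon>(m_R-m_L)\delta_k$, halve $\varepsilon$ and return to Step 1.

*Step 3 (Stopping criterion).* If $\delta_k\le\varepsilon_s$, stop.

*Step 4 (Trial point testing).* If

$$f_\varepsilon(y^{k+1})\le f_\varepsilon(x^k)-m_L\delta_k-2\varepsilon, \tag{4}$$

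put $x^{k+1}=y^{k+1}$ (serious step). Otherwise put $x^{k+1}=x^k$ (null step).

*Step 5 (Linearization updating).* Let $\ell_{k+1}$ be the linearization (2) at $y^{k+1}$. Take any $J^{k+1}\subset J^k\cup\{k+1\}$ containing $k+1$. Replace $k$ by $k+1$ and return to Step 1.

Step 0 is printed in [6] without the term $-2\varepsilon$ in $\ell_1$, although the definition of the linearizations [6, (3)] includes it. The term is necessary. For $f(x)=|x|$ on $R$, with $x^1=1$, initial tolerance $1$, $f_\varepsilon=f$ and first subgradient $0$, omitting it gives $\delta_1=\varepsilon$ at every pass. The method would then cycle at the nonoptimal point $1$.

We now derive the relations used in Section 3. Quantities with index $k$ refer to the current pass through Step 1, or to the last pass if iteration $k$ has been completed.

The multipliers of (3) are nonnegative and sum to one. By induction, every $a_k$ is therefore a minorant of $f$, and

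$$a_k\le\hat f_{k+1}\le f. \tag{5}$$

Stationarity with respect to $d$, feasibility and complementary slackness give

$$\nabla a_k=-d^k,\qquad a_k(y^{k+1})=\hat f_k(y^{k+1})=c_k-\delta_k. \tag{6}$$

Put $\theta_k=c_k-\delta_k+\frac12|d^k|^2$. Our basic identity is

$$\theta_k+\tfrac12|z-y^{k+1}|^2=a_k(z)+\tfrac12|z-x^k|^2\quad\text{for all } z. \tag{7}$$

Indeed, both sides are quadratics with unit Hessian, and by (6) both have value $\theta_k$ and gradient zero at $y^{k+1}$. Since $a_k\le f$ and $\theta_k\ge c_k-\delta_k\ge f(x^k)-\delta_k$, it follows that

$$f(x^k)+\tfrac12|z-y^{k+1}|^2\le f(z)+\tfrac12|z-x^k|^2+\delta_k\quad\text{for all } z. \tag{8}$$

Taking $z=x^k$ gives $\frac12|d^k|^2\le\delta_k$, so $\delta_k\ge0$.

At a serious step, (1) and (4) yield

$$f(x^{k+1})\le f_\varepsilon(y^{k+1})+\varepsilon\le f_\varepsilon(x^k)-\varepsilon-m_L\delta_k\le f(x^k)-m_L\delta_k. \tag{9}$$

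Thus $\{f(x^k)\}$ is nonincreasing. At a null step (4) fails, while $5\varepsilon\le(m_R-m_L)\delta_k$ by Step 2. Hence

$$\hat f_{k+1}(y^{k+1})\ge f_\varepsilon(y^{k+1})-2\varepsilon>c_k-m_L\delta_k-5\varepsilon\ge c_k-m_R\delta_k. \tag{10}$$

**3. Convergence.** We can now prove Theorem 3.1 of [6].

THEOREM 3.1. *Let $f\colon R^N\to R$ be convex, let the evaluations satisfy* (1), *and run Algorithm* 2.1 *with $\varepsilon_s=0$.*

(i) *If it stops at iteration $k$, then $x^k$ is a minimizer of $f$.*

(ii) *If Steps* 1 *and* 2 *repeat forever at iteration $k$, then $x^k$ is a minimizer of $f$.*

(iii) *If it makes infinitely many iterations, then $f(x^k)\downarrow\inf f$. If, in addition, $f$ has a minimizer, then $\{x^k\}$ converges to one.*

*Proof.* All three parts use the following criterion.

> $(*)$ If $\delta_k\to0$ and $x^k\to\bar x$ along a sequence of passes through Step 1, repetitions allowed, then $\bar x$ minimizes $f$.

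Indeed, $\frac12|d^k|^2\le\delta_k$ gives $y^{k+1}\to\bar x$, so in the limit (8) reads $f(\bar x)\le f(z)$.

(i) Here $\delta_k=0$, and $(*)$ applies.

(ii) Here $0\le\delta_k<5\varepsilon/(m_R-m_L)$ at every pass, and $\varepsilon\to0$. Again $(*)$ applies.

(iii) We first show that

$$\inf_k f(x^k)>-\infty\quad\text{implies}\quad\liminf_{k\to\infty}\delta_k=0. \tag{11}$$

If this fails, then (9) allows only finitely many serious steps. Consider only the indices $k$ after the last of them, so that $x^k$ is a fixed point $x$. The convex functions $\Phi_k=\hat f_k+\frac12|\cdot-x|^2$ satisfy $\Phi_k(y^{k+1})=\theta_k$ by (6). By (5) and (7),

$$\theta_k+\tfrac12|z-y^{k+1}|^2\le\Phi_{k+1}(z)\le f(z)+\tfrac12|z-x|^2\quad\text{for all } z. \tag{12}$$

Put $r_k=|y^{k+2}-y^{k+1}|$. Taking $z=y^{k+2}$ and $z=x$ in (12), we get

$$\theta_k+\tfrac12r_k^2\le\theta_{k+1},\qquad \theta_k+\tfrac12|x-y^{k+1}|^2\le f(x).$$

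Hence $\theta_k$ increases to a finite limit, $r_k\to0$, and $\{y^k\}$ is bounded.

Prolong the segment from $y^{k+2}$ to $y^{k+1}$ by one unit, in any direction if $r_k=0$, and call the new endpoint $u^k$. Then $y^{k+1}=(y^{k+2}+r_ku^k)/(1+r_k)$. The points $u^k$ are bounded and $f$ is continuous, so (12) gives $\Phi_{k+1}(u^k)\le M$ for some constant $M$. By (10) and the convexity of $\Phi_{k+1}$,

$$\theta_k+(1-m_R)\delta_k\le\Phi_{k+1}(y^{k+1})\le\frac{\theta_{k+1}+r_kM}{1+r_k}.$$

The right side has the same limit as $\theta_k$. Thus $\delta_k\to0$, a contradiction, and (11) is proved.

Now let $S=\{z: f(z)\le f(x^k)\text{ for all }k\}$. If $S$ is empty, then every value of $f$ exceeds some $f(x^k)$. In that case $f(x^k)\downarrow\inf f$ and $f$ has no minimizer, so we are done.

Suppose that $S$ is nonempty. For each $z\in S$, the quantity

$$V_k(z)=\tfrac12|x^k-z|^2+\frac{f(x^k)-f(z)}{m_L}$$

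is a sum of two nonnegative terms, and it is nonincreasing in $k$. Indeed, a null step leaves it unchanged, while at a serious step (8) and (9) give

$$\tfrac12|x^{k+1}-z|^2-\tfrac12|x^k-z|^2\le\delta_k\le\frac{f(x^k)-f(x^{k+1})}{m_L}.$$

Therefore $\{x^k\}$ is bounded. Since $f(x^k)\ge f(z)$, (11) provides a subsequence along which $\delta_k\to0$ and $x^k$ tends to some $\bar x$. By $(*)$, $\bar x$ minimizes $f$, so $\bar x\in S$. The nonincreasing sequence $V_k(\bar x)$ tends to zero along the subsequence, and hence as a whole. Thus $x^k\to\bar x$ and $f(x^k)\downarrow f(\bar x)=\min f$. ∎

Neither (11) nor the proof of (ii) used $\varepsilon_s=0$, and an infinite run has $\delta_k>\varepsilon_s$ for all $k$. This gives the following consequence.

COROLLARY 3.2. *Let $f$ and the evaluations be as in Theorem* 3.1. *If $\inf f>-\infty$ and $\varepsilon_s>0$, then after finitely many iterations the method either stops or cycles between Steps* 1 *and* 2 *at a minimizer.*

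**4. Modifications.** The proof never compares the tolerances of different iterations. Theorem 3.1 therefore remains true if $\varepsilon$ is reset to any nonnegative value, even a larger one, at the end of Step 5. Likewise, finitely many further affine minorants of $f$ may be added to each subproblem (3), because (5), (6) and (10) are unaffected.

Kiwiel [6, Section 4] also considers one-sided errors, $f(x)-\varepsilon\le f_\varepsilon(x)\le f(x)$. In that variant $c_k=f_\varepsilon(x^k)$, the terms $2\varepsilon$ in (2) and (4) become $\varepsilon$, and $5\varepsilon$ in Step 2 becomes $3\varepsilon$. The same calculations give (5)–(7) and the outer inequalities of (9) and (10). Inequality (8) holds with $\delta_k+\varepsilon$ in place of $\delta_k$. This nonnegative quantity tends to zero during an endless cycle, and it is at most $4\delta_k/3$ whenever Step 3 is reached. The proof thus goes through with $\delta_k+\varepsilon$ in $(*)$ and $3m_L/4$ in place of $m_L$ in $V_k$.

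**5. Conclusions.** We have derived the full convergence theorem of [6] from identity (7) and two monotone quantities. The value $\theta_k$ increases while the iterate stays fixed, which together with (9) forces the predicted decrease to become small. The quantity $V_k$ never increases, which turns one good subsequence into convergence of the whole sequence. The argument is qualitative; for rates of convergence with exact evaluations, see [2], [3] and [8].

**References**

1. R. CORREA & C. LEMARÉCHAL, "Convergence of some algorithms for convex minimization," *Math. Programming*, v. 62, 1993, pp. 261–275.

2. M. DÍAZ & B. GRIMMER, "Optimal convergence rates for the proximal bundle method," arXiv:2105.07874, 2021.

3. Y. DU & A. RUSZCZYŃSKI, "Rate of convergence of the bundle method," arXiv:1609.00842, 2016.

4. W. HARE & C. PLANIDEN, "Computing proximal points of convex functions with inexact subgradients," arXiv:1611.00724, 2016.

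5. K. C. KIWIEL, "An aggregate subgradient method for nonsmooth convex minimization," *Math. Programming*, v. 27, 1983, pp. 320–341.

6. K. C. KIWIEL, "An algorithm for nonsmooth convex minimization with errors," *Math. Comp.*, v. 45, 1985, pp. 173–180.

7. K. C. KIWIEL, "Approximations in proximal bundle methods and decomposition of convex programs," *J. Optim. Theory Appl.*, v. 84, 1995, pp. 529–548.

8. F.-Y. LIAO & Y. ZHENG, "Revisiting proximal bundle methods: Improved rates under Hölder smoothness," arXiv:2609.15806, 2026.

9. W. DE OLIVEIRA, C. SAGASTIZÁBAL & C. LEMARÉCHAL, "Convex proximal bundle methods in depth: A unified analysis for inexact oracles," *Math. Programming*, v. 148, 2014, pp. 241–277.

10. R. T. ROCKAFELLAR, *Convex Analysis*, Princeton Univ. Press, Princeton, N.J., 1970.

11. A. RUSZCZYŃSKI, *Nonlinear Optimization*, Princeton Univ. Press, Princeton, N.J., 2006.
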